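# When Essence Defines Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essence operator ∘ says that a formula, if true, is necessarily true. It defines necessity on reflexive frames, but not in general. In this article, we ask which assumptions can take the place of reflexivity. We give complete lists for the symmetric, the Euclidean, the transitive and the weakly transitive normal modal logics, whether Kripke complete or not. In these families there are, respectively, exactly three, two, three and seven minimal logics in which essence defines necessity. One of the symmetric three is a logic of star graphs. We also settle the question for every logic axiomatized by Lemmon–Scott axioms: such a logic must contain the logic of reflexive frames, the logic of functions, or one of an infinite series of logics of odd cycles. The question is decidable for finite sets of Lemmon–Scott axioms, and undecidable for finite sets of Sahlqvist axioms.

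## 1 Introduction

Fine [6] argued that necessity should be explained in terms of essence. For the *de dicto* notion of essence studied by Marcos [12], where $\circ\varphi$ means $\varphi\to\Box\varphi$, such an explanation would be a definition of $\Box$ from $\circ$. This definability issue goes back to [12]. In extensions of **KT**, $\Box\varphi$ is equivalent to $\varphi\land\circ\varphi$, whereas in **K** no definition exists.

Fan [5] compares the two languages over the basic frame classes. The language of essence is strictly weaker over all frames, and over the serial, the symmetric, the transitive and the Euclidean ones. The reflexive frames are the only positive case there. This suggests that reflexivity is the dividing line. Yet there is an exception in epistemic logic: in **KD45**, belief can be recovered from true belief [11, 14].

In this article, we ask *how many ways there are to close the gap in expressivity*. Given one of Fan's frame conditions, what are the weakest assumptions which, added to it, make the two languages equally expressive? To our knowledge, these have not been determined before. We show that essence defines necessity in a normal logic $L$ from the left column below if and only if $L$ contains a logic from the right column. The logics are defined in Sections 2 and 5.

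| Family | Logics |
|---|---|
| extensions of **KB** | **Ver**, **KTB**, **Star** |
| extensions of **K5** | **Ver**, **KD45** |
| extensions of **K4** | **Ver**, **S4**, $\mathbf{KD4B}^\Box$ |
| extensions of **wK4** | **Ver** and six logics $\mathbf W^{abc}$ |
| Lemmon–Scott logics | **KT**, **Fun**, $\mathbf{Cyc}_d$ for odd $d$ |

For instance, essence defines necessity in $\mathbf{KD}\oplus p\to\Box^m\Diamond p$ exactly when $m$ is even.

Section 2 fixes the notions, and Section 3 turns Fan's bisimulation into a test on frames. Sections 4, 5 and 6 prove the classifications. Section 7 shows that there is no effective classification of all finitely axiomatized logics. Section 8 discusses related work, and Section 9 concludes. The standard results we use are stated in Appendix B.

## 2 Language and Semantics

We work in the modal language $\mathcal L(\Box)$, with the abbreviations
$$\circ\varphi:=\varphi\to\Box\varphi,\qquad \bullet\varphi:=\neg{\circ}\varphi,\qquad \Box^+\varphi:=\varphi\land\circ\varphi,\qquad \Diamond^+\varphi:=\neg\Box^+\neg\varphi .$$
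The language $\mathcal L(\circ)$ consists of the formulas built from variables by Boolean connectives and $\circ$. The *depth* of such a formula is its nesting depth of $\circ$.

Frames $\langle S,R\rangle$, models and validity are as usual. We write $R^j$ for the $j$-th power of $R$, with $R^0$ the identity, and $R^j(s)$ for $\{t\mid sR^jt\}$. The reflexive closure of $R$ is $R^=$. Thus $\Box^+$ and $\Diamond^+$ are the box and diamond of $R^=$. Since $\circ\varphi$ is equivalent to $\varphi\to\Box^+\varphi$, the truth of $\mathcal L(\circ)$-formulas depends on $R$ only through $R^=$.

By a *logic* we mean a consistent normal modal logic. The least normal extension of $L$ containing $\varphi$ is $L\oplus\varphi$.

**Definition 1 (∘-expressive logic).** A logic $L$ is *∘-expressive* if $\Diamond p\leftrightarrow\delta(p)\in L$ for some $\delta(p)\in\mathcal L(\circ)$. We call $\delta$ a *definition* for $L$.

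We always assume that $p$ is the only variable of $\delta$, since $p$ can be substituted for any others. Clearly $L$ is ∘-expressive iff every modal formula is $L$-equivalent to an $\mathcal L(\circ)$-formula. For the logic of a frame class, this is equal expressivity in the sense of [5]. Extensions of ∘-expressive logics are ∘-expressive.

We shall meet the following logics, all of which have Sahlqvist axiomatizations.

| Logic | Axioms | Frames | Definition of $\Diamond p$ |
|---|---|---|---|
| **Ver** | $\mathbf K\oplus\Box\bot$ | $R$ is empty | $\bot$ |
| **KT** | $\mathbf K\oplus p\to\Diamond p$ | reflexive | $\Diamond^+p$ |
| **Fun** | $\mathbf{KD}\oplus\Diamond p\to\Box p$ | $R$ is a function | $\bullet\neg p\lor\Box^+p$ |
| **Star** | $\mathbf{KDB}\oplus(\Diamond p\to\Box p)\lor\Box(\Diamond q\to\Box q)$ | serial, symmetric, and $sRt$ implies $R(s)=\{t\}$ or $R(t)=\{s\}$ | $\bullet\neg p\lor\Diamond^+\Box^+p$ |
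| $\mathbf{KD4B}^\Box$ | $\mathbf{KD4}\oplus\Box(p\to\Box\Diamond p)$ | serial, transitive, and $sRtRu$ implies $uRt$ | $\Diamond^+\Box^+\Diamond^+p$ |

The connected **Star**-frames are the irreflexive stars and the single reflexive world. Note also that $\mathbf{KD4B}^\Box\subseteq\mathbf{KD45}$.

**Proposition 2.** The last column gives a definition for each of the five logics.

*Proof.* The cases **Ver** and **KT** are clear. For **Fun** and **Star**, observe that $\Diamond p$ is always equivalent to $\bullet\neg p\lor(p\land\Diamond p)$. On serial frames, both $\Box^+p$ and $\Diamond^+\Box^+p$ imply $\Diamond p$. Conversely, let $sRt$ with $p$ true at both worlds. On a **Fun**-frame, $s\vDash\Box^+p$. On a **Star**-frame, one of $s,t$ satisfies $\Box^+p$.

Now consider a $\mathbf{KD4B}^\Box$-frame. If $sRt$ and $t\vDash p$, then $t\vDash\Box^+\Diamond^+p$. Conversely, suppose $sR^=t$ and $t\vDash\Box^+\Diamond^+p$. Take a successor $u$ of $t$. Then $uR^=v$ for some $v\vDash p$, and $sRv$ by transitivity. ∎

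**Proposition 3.** Every ∘-expressive logic contains $\Box\bot$ or $\Diamond\top$.

*Proof.* Since $\circ\top$ and $\circ\bot$ are valid, $\delta(\top)$ is equivalent to $\top$ or to $\bot$. ∎

## 3 Bisimulation

In this section we isolate what the language of essence can fail to see.

**Definition 4 (Ambiguous frame).** An equivalence relation $Z$ on a frame is *stable* if $sZt$ implies that $R^=(s)$ and $R^=(t)$ meet the same $Z$-classes. A frame is *ambiguous* if it has a stable $Z$ and worlds $sZt$ such that $s$ has a successor in their common class and $t$ has none.

An equivalence relation on a model is a ∘-bisimulation in the sense of [5] exactly when it is stable and respects the variables.

**Proposition 5.**

1. If $Z$ is stable and the truth set of $\varphi$ is a union of $Z$-classes, then so is the truth set of $\delta(\varphi)$, for every $\delta(p)\in\mathcal L(\circ)$.
2. If $L$ is valid on an ambiguous frame, then $L$ is not ∘-expressive.
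3. If the canonical frame of $L$ is not ambiguous, then $L$ is ∘-expressive.

*Proof.* Item 1 is an induction on $\delta$, using stability for $\Box^+$. For item 2, make $p$ true exactly on the class of $s$ and $t$. The two worlds then agree on every $\delta(p)$, but not on $\Diamond p$.

For item 3, let $E$ be the set of $\mathcal L(\circ)$-formulas in the variable $p$. Let $Z$ relate the worlds of the canonical model that agree on $E$.

To see that $Z$ is stable, suppose $sZt$ and $sR^=u$. If $uZt$, then $R^=(t)$ meets the class of $u$. Otherwise, choose $\chi\in E$ true at $u$ and false at $t$. For every $\psi\in E$ true at $u$, the formula $\Diamond^+(\psi\land\chi)$ holds at $s$, hence at $t$, and so $t\vDash\Diamond(\psi\land\chi)$. By saturation, $t$ has a successor in the class of $u$.

As the frame is not ambiguous, $sZt$ now implies that $R(s)$ and $R(t)$ meet the same classes. In particular, $s$ and $t$ agree on $\Diamond p$. By compactness, each world $s$ containing $\Diamond p$ contains some $\delta_s\in E$ with $\delta_s\to\Diamond p\in L$. By compactness again, $\Diamond p$ implies in $L$ a finite disjunction of the $\delta_s$. This disjunction is a definition. ∎

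We also need a local form of invariance. Call a world *$\varphi$-mixed* if it has a successor at which $\varphi$ has the opposite truth value. Reduce each $\delta(p)\in\mathcal L(\circ)$ to a formula $\delta^*\in\{\top,\bot,p,\neg p\}$, working from the inside, by Boolean simplification and the rules
$$\circ\top\mapsto\top,\qquad\circ\bot\mapsto\top,\qquad\circ p\mapsto\neg p,\qquad\circ\neg p\mapsto p .$$

**Lemma 6.** Let $\delta$ have depth at most $n$. If every world reachable from $s$ in fewer than $n$ steps is $\varphi$-mixed, then $s\vDash\delta(\varphi)\leftrightarrow\delta^*(\varphi)$.

*Proof.* By induction on $\delta$. Only $\delta=\circ\eta$ needs an argument. By the induction hypothesis, $\eta(\varphi)\leftrightarrow\eta^*(\varphi)$ holds throughout $R^=(s)$, so $s\vDash\circ\eta(\varphi)\leftrightarrow\circ\eta^*(\varphi)$. Since $s$ is $\varphi$-mixed, it satisfies $\circ\varphi\leftrightarrow\neg\varphi$ and $\circ\neg\varphi\leftrightarrow\varphi$. Hence all four rules are correct at $s$. ∎

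Four small frames will recur. In $\mathcal A^+$ and $\mathcal A^-$, two worlds see each other. Both are reflexive in $\mathcal A^+$, and both are irreflexive in $\mathcal A^-$. In $\mathcal B^+$ and $\mathcal B^-$, a root sees a second world, which sees only itself. The root is reflexive in $\mathcal B^+$ and irreflexive in $\mathcal B^-$.

## 4 Symmetry and Euclidicity

On a symmetric model, we can enlarge the set of mixed worlds by reversing the truth value at all other worlds. This operation is definable, so it also applies to Kripke incomplete logics. Put
$$\varphi':=\varphi\leftrightarrow(\bullet\varphi\lor\bullet\neg\varphi),\qquad\varphi^{(0)}:=\varphi,\qquad\varphi^{(n+1)}:=(\varphi^{(n)})' .$$

**Lemma 7.** Let $s$ be a $\varphi$-mixed world of a symmetric model. Then $s\vDash\varphi\leftrightarrow\varphi^{(n)}$, and every world within $n$ steps of $s$ is $\varphi^{(n)}$-mixed.

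*Proof.* The formula $\varphi'$ agrees with $\varphi$ at the $\varphi$-mixed worlds and disagrees with it elsewhere. If $t$ is $\varphi$-mixed with witness $u$, then $u$ is $\varphi$-mixed by symmetry. Both keep their values, so $t$ is $\varphi'$-mixed.

If a neighbour $v$ of such a $t$ is not $\varphi$-mixed, it agrees with $t$ on $\varphi$, and hence disagrees with $t$ on $\varphi'$. Thus all $\varphi$-mixed worlds and all their neighbours are $\varphi'$-mixed. The lemma follows by induction on $n$. ∎

**Theorem 8 (Symmetric logics).** A logic $L\supseteq\mathbf{KB}$ is ∘-expressive iff it contains **Ver**, **KTB** or **Star**.

*Proof.* Proposition 2 gives the direction from right to left. Conversely, let $\delta$ be a definition for $L$, of depth $n$. By Proposition 3 we may assume $\Diamond\top\in L$, so the canonical model is serial and symmetric. By Lemmas 6 and 7, at every $\varphi$-mixed world $s\vDash\varphi$ of this model,
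$$s\vDash\Diamond\varphi^{(n)}\quad\text{iff}\quad\delta^*(\top)\text{ is true.}\tag{1}$$

*Case 1: $\delta^*(\top)$ is true.* Suppose $s\vDash p\land\neg\Diamond p$. Then $s$ and all its neighbours are $p$-mixed. By Lemma 7, $p^{(n)}$ is false at all the neighbours, contrary to (1). Hence $p\to\Diamond p\in L$.

*Case 2: $\delta^*(\top)$ is false.* Suppose the canonical frame is not a **Star**-frame. Then there are $sRt$, $sRu$ and $tRv$ with $u\neq t$ and $v\neq s$. If $u=s$, replace $(s,t,u,v)$ by $(s,s,t,t)$. Otherwise, if $v=t$, replace it by $(t,t,s,s)$. We may therefore assume that $\{s,t\}$ and $\{u,v\}$ are disjoint.

As these worlds are maximal consistent sets, some $\varphi$ is true at $s,t$ and false at $u,v$. Both $s$ and $t$ are then $\varphi$-mixed. So $t\vDash\varphi^{(n)}$ and $s\vDash\Diamond\varphi^{(n)}$, contrary to (1). Hence the canonical frame validates **Star**, and $\mathbf{Star}\subseteq L$. ∎

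**Theorem 9 (Euclidean logics).** A logic $L\supseteq\mathbf{K5}$ is ∘-expressive iff it contains **Ver** or **KD45**.

*Proof.* By Propositions 2 and 3, it suffices to show that a ∘-expressive $L\supseteq\mathbf{KD5}$ contains $\Diamond\Diamond p\to\Diamond p$.

Suppose $s\vDash\Diamond\Diamond p\land\neg\Diamond p$ in the canonical model, and put $C=R^2(s)$. As $R$ is Euclidean, $R(s)\subseteq C$, and $R(u)=C$ for all $u\in C$. Choose $t\in C$ with $t\vDash p$, and let $\varphi:=p\lor\neg\Diamond p$. Then $\varphi$ is true at $s$ and $t$, and false on the nonempty set $R(s)$. So every world of $\{s\}\cup C$ is $\varphi$-mixed.

By Lemma 6, $s$ and $t$ agree on every $\delta(\varphi)$. But $t\vDash\Diamond\varphi$ and $s\nvDash\Diamond\varphi$, a contradiction. ∎

## 5 Transitivity

We begin with the logic $\mathbf{wK4}=\mathbf K\oplus p\land\Box p\to\Box\Box p$ of the weakly transitive frames, that is, the frames on which $R^=$ is transitive. Here everything depends on three formulas of $\mathcal L(\circ)$:
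$$\begin{aligned}
\alpha(p)&:=p\land\Box^+(\Diamond^+p\land\Diamond^+\neg p),\\
\beta(p)&:=p\land\Box^+(\Diamond^+p\to p)\land\Box^+\Diamond^+\neg p,\\
\gamma(p)&:=p\land\Box^+\big(p\to\Diamond^+(\neg p\land\Diamond^+p)\big)\land\Box^+\Diamond^+\neg\Diamond^+p .
\end{aligned}$$

**Lemma 10.** In a serial, weakly transitive model:

1. any two worlds satisfying $\alpha$ agree on every $\delta(p)\in\mathcal L(\circ)$, and likewise for $\beta$ and for $\gamma$;
2. $p\land\neg\Diamond p\to\alpha\lor\beta\lor\gamma$ is true everywhere.

*Proof.* Partition the worlds into the sets $P$, $Q$, $N$ defined by $p$, by $\neg p\land\Diamond^+p$ and by $\neg\Diamond^+p$. If $u\in N$, then $R^=(u)\subseteq N$.

For item 1, let the two worlds be $s,t$, and restrict to the generated submodel on $R^=(s)\cup R^=(t)$.

- For $\alpha$, the set $N$ is empty, and every $R^=(u)$ meets $P$ and $Q$.
- For $\beta$, the set $Q$ is empty, and $R^=(u)$ meets $P$ and $N$ for every $u\in P$.
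- For $\gamma$, $R^=(u)$ meets all three sets for every $u\in P\cup Q$.

In each case the partition is stable, and Proposition 5.1 applies.

For item 2, let $s\vDash p\land\neg\Diamond p$, and restrict to $R^=(s)$. Then $P=\{s\}$, every world of $Q$ sees $s$, and $Q\cup N\neq\emptyset$ by seriality. By transitivity of $R^=$, the world $s$ satisfies $\alpha$ if $N=\emptyset$, satisfies $\beta$ if $Q=\emptyset$, and satisfies $\gamma$ otherwise. ∎

For $\theta\in\{\alpha,\beta,\gamma\}$, let $\theta_+$ be $\theta\to\Diamond p$, and let $\theta_-$ be $\theta\to\neg\Diamond p$. For signs $a,b,c\in\{+,-\}$, put
$$\mathbf W^{abc}:=\mathbf{wK4}\oplus\Diamond\top\oplus\alpha_a\oplus\beta_b\oplus\gamma_c .$$

**Theorem 11 (Weakly transitive logics).** A logic $L\supseteq\mathbf{wK4}$ is ∘-expressive iff it contains **Ver** or some $\mathbf W^{abc}$.

*Proof.* Let $L$ be ∘-expressive with $\Diamond\top\in L$. By Lemma 10.1, all worlds of the canonical model that satisfy $\alpha$ agree on $\Diamond p$. Hence $\alpha_+\in L$ or $\alpha_-\in L$. The same holds for $\beta$ and $\gamma$.

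Conversely, let $\eta$ be the disjunction of those of $\alpha,\beta,\gamma$ that have the sign $-$. In $\mathbf W^{abc}$, the formula $\eta$ implies $p\land\neg\Diamond p$, and the converse implication follows from Lemma 10.2. So $\Diamond^+p\land\neg\eta$ is a definition. ∎

The eight choices of signs give only six logics. The verification is in Appendix A.

**Proposition 12.** We have $\mathbf W^{a-+}=\mathbf W^{a--}$. The logics **Ver**, $\mathbf W^{a++}$, $\mathbf W^{a+-}$, $\mathbf W^{a--}$, for $a\in\{+,-\}$, are pairwise incomparable. Hence **wK4** has exactly seven minimal ∘-expressive extensions.

**Theorem 13 (Transitive logics).** A logic $L\supseteq\mathbf{K4}$ is ∘-expressive iff it contains **Ver**, **S4** or $\mathbf{KD4B}^\Box$.

*Proof.* By Proposition 2 and Theorem 11, it suffices to show that if $L$ contains $\mathbf W^{abc}$, then it contains **S4** or $\mathbf{KD4B}^\Box$.

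Both $\alpha$ and $\gamma$ imply $\Diamond(\neg p\land\Diamond p)$, and hence, in **K4**, they imply $\Diamond p$. So if $b=+$, Lemma 10.2 gives $p\to\Diamond p\in L$.

Let $b=-$, and suppose $\Box(p\to\Box\Diamond p)\notin L$. Then the canonical model has worlds $sRtRu$ with $t\vDash p$ and $u\vDash\neg\Diamond p$. The world $u$ has a successor, and this successor satisfies $\neg\Diamond^+p$. Hence
$$\varphi:=\Diamond^+p\land\Diamond^+\neg\Diamond^+p$$
is true at $s$ and $t$. Both $\Diamond^+\varphi\to\varphi$ and $\Diamond^+\neg\varphi$ are valid on transitive frames. Thus $s\vDash\beta(\varphi)\land\Diamond\varphi$, contrary to $\beta_-\in L$. ∎

## 6 Lemmon–Scott axioms

A *Lemmon–Scott axiom* is a formula $\Diamond^k\Box^lp\to\Box^m\Diamond^np$ with $k,l,m,n\geq0$. It corresponds to the condition
$$sR^kt\ \text{ and }\ sR^mu\quad\Longrightarrow\quad R^l(t)\cap R^n(u)\neq\emptyset .$$
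The five basic frame properties are all of this form. For $d\geq1$, put
$$\mathbf{Cyc}_d:=\mathbf{KD}\oplus\Diamond\Box p\to\Box\Box p\oplus\Box p\leftrightarrow\Box^{d+1}p .$$
Its frames are the serial frames such that $R^{d+1}=R$, and $R(t)=R^2(s)$ whenever $sRt$. Examples are $\mathcal A^+$ and the directed $d$-cycle. Note that $\mathbf{Cyc}_1=\mathbf{KD45}$.

**Lemma 14.** Suppose $R(t)=R^{k+1}(s)$ whenever $sR^kt$. Then, for all $j\geq0$, we have $R(t)=R^{jk+1}(s)$ whenever $sR^{jk}t$.

*Proof.* By induction on $j$. If $sR^kuR^{jk}t$, then $R(t)=R^{jk+1}(u)$. This set is the image under $R^{jk}$ of $R(u)=R^{k+1}(s)$. ∎

**Proposition 15.** If $d$ is odd, then $\mathbf{Cyc}_d$ is ∘-expressive.

*Proof.* By Proposition 5.3, it suffices to show that no $\mathbf{Cyc}_d$-frame is ambiguous. Let $Z$ be stable, let $s,t$ lie in a class $\tau$, and suppose $s$ has a successor in $\tau$.

For a class $\sigma$, let $N(\sigma)$ be the set of classes met by $R^=(u)$, for any $u\in\sigma$. Let $S_j$ and $T_j$ be the sets of classes met by $R^j(s)$ and by $R^j(t)$. They are nonempty, and for $j\geq1$ they have period $d$. By Lemma 14 with $k=1$,
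$$N(\sigma)=S_{j+1}\cup\{\sigma\}\ \text{ for }\sigma\in S_j,\qquad N(\sigma)=T_{j+1}\cup\{\sigma\}\ \text{ for }\sigma\in T_j.\tag{2}$$

Since $\tau\in S_0\cap S_1$, we have $S_2\subseteq N(\tau)=S_1$. If $S_{j+1}\subseteq S_j$, then any $\sigma\in S_{j+1}$ gives $S_{j+2}\subseteq N(\sigma)=S_{j+1}$. So the sequence $S_1,S_2,\dots$ is decreasing and periodic, and thus has a constant value $X$. By (2), $N(\sigma)=X$ for all $\sigma\in X$.

Starting from $T_0=\{\tau\}$, we get by induction that $T_j\subseteq X$, and that $T_{j+1}\cup\{\sigma\}=X$ for all $\sigma\in T_j$. Hence, if $T_{j+1}\neq X$, then $T_j=X\setminus T_{j+1}$, and in particular $T_j\neq X$.

Suppose $\tau\notin T_1$. Then $T_{d+1}=T_1\neq X$. Going back $d$ steps, we take complements an odd number of times, and obtain $T_1=X\setminus T_1$. This is absurd, so $t$ has a successor in $\tau$. ∎

For the converse we use the following finite frames. The stable partitions in the last column show that they are ambiguous.

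| Frame | Description | Classes |
|---|---|---|
| $\mathcal F_1$ | a dead end and a separate reflexive world | one class |
| $\mathcal F_2$ | worlds $0,1,2$; arrows $01,02,12,22$ | $\{0,1\},\{2\}$ |
| $\mathcal F_3$ | worlds $0,1,2$; arrows $01,11,12,21,22$ | $\{0,2\},\{1\}$ |
| $\mathcal F_4$ | two irreflexive symmetric triangles, $012$ and $345$ | $\{0,1,3\},\{2,4,5\}$ |
| $\mathcal F_5$ | $\mathcal A^+\uplus\mathcal A^-$ | pairs of corresponding worlds |
| $\mathcal F_6$ | $\mathcal B^+\uplus\mathcal B^-$ | pairs of corresponding worlds |
| $\mathcal G_e$, $e\geq2$ | worlds $(\mathbb Z_e\times\{0,1\})\cup\{\infty\}$; $(i,x)$ sees $(i+1,y)$ for $x\leq y$; every world sees $\infty$ | $\{(i,0),(i+1,1)\}$ for each $i$, and $\{\infty\}$ |

**Theorem 16 (Lemmon–Scott logics).** Let $L=\mathbf K\oplus\Sigma$, where $\Sigma$ is any set of Lemmon–Scott axioms. The following are equivalent.

1. $L$ is ∘-expressive.
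2. No finite ambiguous frame validates $L$.
3. $L$ contains **KT**, **Fun**, or $\mathbf{Cyc}_d$ for some odd $d$.

*Proof.* By Propositions 2, 5 and 15, only the implication from 2 to 3 remains. Assume 2, and assume that $L$ contains neither **KT** nor **Fun**. We shall derive the frame conditions of some $\mathbf{Cyc}_d$ with $d$ odd. This suffices, as $L$ is Kripke complete. Unless a particular frame is named, assertions about $R$ are meant for all $L$-frames.

Exchanging $(k,l)$ with $(m,n)$ does not change an axiom's frame condition, so we take $l\geq n$ in all axioms. An axiom with $n=0$ is written $[k,l,m]$. It says
$$sR^kt\quad\Longrightarrow\quad R^m(s)\subseteq R^l(t).$$
We discard the axioms $[0,l,l]$, which are valid on all frames.

*Step 1: $R$ is serial.* Some axiom fails on $\mathcal F_1$, necessarily at the dead end. It has $k=m=0$ and $l\geq1$, and so implies seriality. Consequently each axiom $[k,l,m]$ implies $R^m\subseteq R^{k+l}$.

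*Step 2: $R\subseteq R^{a+1}$ for some $a\geq1$, and all axioms have $l\geq1$.* Note first that an axiom $[k,0,m]$ makes $R^k$ and $R^m$ one and the same function.

Consider an axiom that fails on $\mathcal F_2$. In that frame $2\in R^j(s)$ for $j\geq1$, and $R^j(s)=\{2\}$ for $j\geq2$. So the axiom is either $[k,0,m]$ with $\min(k,m)\leq1$, or $[k,l,m]$ with $l\geq1$ and $m\leq1$.

In the first case $R$ is a function, or $R^j$ is the identity for some $j\geq1$. The latter also makes $R$ a function: if $sRt$ and $sRu$, then $tR^{j-1}s$ by seriality, so $tR^ju$ and $t=u$. Since $\mathbf{Fun}\not\subseteq L$, we are in the second case. There $k+l>m$, because $[0,1,1]$ was discarded. Hence $R\subseteq R^{a+1}$ with $a=k+l-m$.

Now suppose that some axiom has $l=0$, so that $R^j$ is a function for some $j\geq1$. If $sRt$, then $R^{j-1}(t)$ is a nonempty subset of the singleton $R^j(s)$, and so $R^{j+1}(s)=R^j(t)$. By induction, all higher powers of $R$ are functions. Since $R\subseteq R^{ja+1}$, so is $R$, a contradiction.

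*Step 3: $R^{b+1}\subseteq R$ for some $b\geq1$.* Consider an axiom that fails on $\mathcal F_3$. All worlds there see $1$, so $n=0$. Moreover, in $\mathcal F_3$ we have $R^l(t)=\{1,2\}$ unless $t=0$ and $l=1$. Hence either the axiom is $[0,1,m]$ with $m\geq2$, and we are done, or $m=0$.

In the latter case there is $c\geq1$ such that $sR^cs$ for all $s$. In particular, every world has a predecessor. We now take an axiom that fails on $\mathcal F_4$. On a triangle, $R$ is symmetric, any two worlds have a common successor, and $R^j$ is universal for $j\geq2$. So this axiom is $[k,1,m]$ with $k+m\neq1$. There are three cases.

- *$m\geq k$ and $m\neq k+1$.* Given $t$, choose $s$ with $sR^kt$. Then $R^{m-k}(t)\subseteq R^m(s)\subseteq R(t)$. As $\mathbf{KT}\not\subseteq L$, we have $m-k\geq2$.
- *$m=k+1$.* Then $k\geq1$, and the hypothesis of Lemma 14 holds. From $sR^{ck}s$ we get $R(s)=R^{ck+1}(s)$.
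- *$m<k$.* Put $j=k-m$. Given $uR^jt$, choose $s$ with $sR^mu$. Then $sR^kt$, so $tRu$. Thus $R^j\subseteq R^{-1}$. If $j\geq2$, then $R^{j^2}\subseteq(R^j)^{-1}\subseteq R$. If $j=1$, then $R$ is symmetric, and the axiom says $R^{k+m}\subseteq R$, where $k+m\geq3$.

*Step 4: cancellation.* By Steps 2 and 3, $R^{ab+1}=R$. So on each $L$-frame the positive powers of $R$ form a finite cyclic group under composition, generated by $R$. Composition preserves inclusion. In a finite group with a compatible partial order, comparable elements are equal, because $1\leq g$ gives $1\leq g\leq g^2\leq\dots\leq1$. Hence, for $i,j\geq0$,
$$R^i\subseteq R^j\quad\Longrightarrow\quad\text{the order of }R\text{ in this group divides }i-j.\tag{3}$$

*Step 5: $\Sigma$ contains an axiom $[k,l,m]$ with $k\geq1$.* Suppose not. Then every axiom either has $l\geq n\geq1$, or says $R^m\subseteq R^l$ with $l\geq1$. Axioms of the first kind hold on $\mathcal G_e$, $\mathcal B^+$ and $\mathcal B^-$, since each of these frames has a world seen by all worlds.

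In $\mathcal G_e$, for $j\geq1$,
$$R^j(i,x)=\{(i+j,y)\mid y\geq x\}\cup\{\infty\}.$$
So an axiom of the second kind holds there whenever $e$ divides $m-l$. As no $\mathcal G_e$ validates $L$, no $e\geq2$ divides all these differences. By (3), $R^2=R$.

The frame $\mathcal B^+$ satisfies all axioms of the second kind. Since $\mathcal F_6$ does not validate $L$, one of them fails on $\mathcal B^-$, and it must have $m=0$. Thus $R^0\subseteq R^l=R$, contrary to $\mathbf{KT}\not\subseteq L$.

*Step 6: conclusion.* Take $[k,l,m]\in\Sigma$ with $k\geq1$. By Step 1 and (3), $R^{m+1}=R^{k+l+1}$. Let $sRu$, and choose $t\in R^{k-1}(u)$. Then
$$R^{k+l+1}(s)=R^{m+1}(s)\subseteq R^{l+1}(t)\subseteq R^{k+l}(u).$$
Taking images under $R^j$, where $k+l+j\equiv1\pmod{ab}$, we obtain $R^2(s)\subseteq R(u)$. So $R^2(s)=R(u)$ whenever $sRu$.

Finally, $\mathcal A^+$ validates every axiom with $l\geq1$. Since $\mathcal F_5$ does not validate $L$, some axiom fails on $\mathcal A^-$. For this axiom, $d=|k+l-m-n|$ is odd. By seriality, the axiom provides for each $s$ a world $w\in R^{k+l}(s)\cap R^{m+n}(s)$. Lemma 14 gives
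$$R^{k+l+1}(s)=R(w)=R^{m+n+1}(s).$$
By (3), $R^{d+1}=R$. Hence $\mathbf{Cyc}_d\subseteq L$. ∎

**Proposition 17.** For finite sets $\Sigma$ of Lemmon–Scott axioms, it is decidable whether $\mathbf K\oplus\Sigma$ is ∘-expressive.

*Proof.* Search in parallel for a derivation of some $\Diamond p\leftrightarrow\delta(p)$ and for a finite ambiguous frame validating $\Sigma$. By Theorem 16, exactly one search succeeds. ∎

**Example 18.** The logic $\mathbf{KD}\oplus p\to\Box^m\Diamond p$ is ∘-expressive iff $m$ is even. For odd $m$ it is valid on $\mathcal F_5$, and for $m=0$ it is **KT**.

Let $m\geq2$ be even. The frames are serial, with $R^m\subseteq R^{-1}$. If $sRt$ and $sR^2u$, choose $v\in R^{m-2}(u)$. Then $vRs$, so $uR^mt$, and hence $tRu$. Also $sR^{m+1}s$ for all $s$, so $R=R^{m+2}$ by Lemma 14. The logic therefore contains $\mathbf{Cyc}_{m+1}$.

Unlike in Sections 4 and 5, no finite stock of definitions serves the whole family.

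**Proposition 19.** For odd $d\geq3$, every definition $\delta$ for $\mathbf{Cyc}_d$ has depth at least $d$.

*Proof.* Make $p$ true at just one world of $\mathcal A^+$. Lemma 6 shows that $\delta^*(\top)$ is true. Next make $p$ true at the even worlds of the directed cycle $0,1,\dots,d-1$. The worlds $0,\dots,d-2$ are $p$-mixed. If $\delta$ had depth less than $d$, Lemma 6 would give $0\vDash\delta(p)$, although $0\nvDash\Diamond p$. ∎

## 7 Undecidability

Proposition 17 does not extend to Sahlqvist axioms. The proof, a reduction from the word problem for groups, is in Appendix A.

**Theorem 20.** For finite sets $\Sigma$ of Sahlqvist axioms, it is undecidable whether $\mathbf K\oplus\Sigma$ is ∘-expressive.

That reduction uses dead ends. If arbitrary axioms are allowed, a known result covers the serial case as well.

**Proposition 21.** It is undecidable, given $\varphi$, whether $\mathbf{KD}\oplus\varphi$ is ∘-expressive.

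*Proof.* Suppose $L\subseteq\mathbf{KT}$ has a definition $\delta$. Then the $\mathcal L(\circ)$-formula $\delta\leftrightarrow\Diamond^+p$ is valid on reflexive frames, and hence on all frames. So $\Diamond p\leftrightarrow\Diamond^+p\in L$, and $L=\mathbf{KT}$.

Moreover, $\Diamond\top\in\mathbf K\oplus\varphi$ iff $\varphi$ is not valid on a single dead end. Therefore $\mathbf K\oplus\varphi=\mathbf{KT}$ iff three conditions hold: $\varphi\in\mathbf{KT}$, $\varphi$ is not valid on a dead end, and $\mathbf{KD}\oplus\varphi$ is ∘-expressive. The first two are decidable. By Theorem 24, the third is not. ∎

## 8 Comparison with the literature

The closest results are those of Marcos [12] and Fan [5] recalled in the Introduction. Fan's six comparisons concern Lemmon–Scott logics, so they are instances of Theorem 16. Proposition 5 adapts the invariance and saturation arguments of [5]. Cresswell [4] studied the analogous question for contingency, and found a logic not containing **KT**, other than **Ver**, in which contingency defines necessity.

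Some entries in our lists are known or immediate. This applies to **Ver**, **KT** and **Fun**, and to **KD45**, whose connection with **S4.4** through true belief goes back to Lenzen [11]; see also [8, 14]. The operator $\Diamond^+\Box^+\Diamond^+$ is related to the derived set operator of nodec spaces in [2], and its dual is used for belief in [1]. What we add is that the lists are exhaustive, together with the cases of the stars, the odd cycles of length at least three, and the non-transitive logics $\mathbf W^{abc}$.

Steinsvold [15] and Gilbert and Venturi [7] axiomatize the $\mathcal L(\circ)$-validities of frame classes. The boxdot conjecture, proved for single Lemmon–Scott axioms by Steinsvold [16] and in general by Jeřábek [9], concerns which logics share such validities. The frames $\mathcal A^\pm$ already serve as an example in [9]. These validities do not settle our question: **K** and **KT** share them, and only **KT** is ∘-expressive.

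The use of a dead end as a marker in Theorem 20 is borrowed from Thomason's simulation of polymodal logics, as developed by Kracht and Wolter [10].

## 9 Closing words

We determined when essence defines necessity among the symmetric, Euclidean, weakly transitive and Lemmon–Scott logics, and showed that the question is undecidable for finitely axiomatized Sahlqvist logics.

Two questions remain open. Does $\mathbf K\oplus\Box p\to\Box^np$ have only finitely many minimal ∘-expressive extensions for every $n\geq3$? And does Theorem 20 still hold for serial Sahlqvist logics?

## A Omitted proofs

**Proof of Proposition 12.** On weakly transitive frames, $\gamma(p)$ implies $\beta(\Diamond^+p)\land\Diamond\Diamond^+p$. So $\beta_-$ yields $\neg\gamma$, and the third sign is then immaterial.

Let $\mathcal C^\pm$ be $\mathcal A^\pm$ with a third world, which is seen by both others and sees only itself. The frames $\mathcal A^\pm$, $\mathcal B^\pm$, $\mathcal C^\pm$ are serial and weakly transitive.

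- On $\mathcal A^a$, neither $\beta$ nor $\gamma$ is satisfiable, and $s\vDash\alpha$ requires that $p$ hold only at $s$. So $\mathcal A^a$ validates $\mathbf W^{abc}$ for all $b,c$, and refutes the opposite axiom for $\alpha$.
- On $\mathcal B^b$, neither $\alpha$ nor $\gamma$ is satisfiable, and $s\vDash\beta$ requires that $s$ be the root and that $p$ hold only there. So $\mathcal B^b$ validates $\mathbf W^{abc}$ for all $a,c$, and refutes the opposite axiom for $\beta$.
- On $\mathcal C^c$, the formula $\alpha$ is not satisfiable, and $\beta$ and $\gamma$ can hold only at the two lower worlds. There $\beta$ requires $p$ at both lower worlds, while $\gamma$ requires $p$ at the current world alone. So $\mathcal C^c$ validates $\mathbf W^{a+c}$ for both $a$, and refutes the opposite axiom for $\gamma$.

These frames separate the six serial logics in both directions. Being consistent and serial, the six are also incomparable with **Ver**. ∎

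**Proof of Theorem 20.** By Theorem 23, fix a group $G$ with unsolvable word problem. Present it as a monoid, by generators $g_1,\dots,g_r$ and finitely many relations. Put
$$\mu:=\Diamond\Box\bot,\qquad\kappa:=\Diamond\mu,\qquad\langle0\rangle\varphi:=\Diamond(\mu\land\varphi),\qquad\langle i+1\rangle\varphi:=\Diamond(\neg\mu\land\langle i\rangle\varphi).$$
For a word $u=g_{i_1}\cdots g_{i_n}$, let $\langle u\rangle$ be $\langle i_1\rangle\cdots\langle i_n\rangle$, and let $[u]$ be its dual. Given a word $w$, let $L_w$ have the following axioms.

- (A1) $\Diamond\top\to\mu\lor\bigvee_{0\leq i<r}\langle i\rangle\top$.
- (A2) $\mu\to\langle g_i\rangle\top$, for each generator.
- (A3) $\mu\land\langle u\rangle p\to[v]p$, for each defining relation $u=v$, and for $u=v=g_i$.
- (A4) $\mu\to\neg(\lambda\land\langle w\rangle\lambda\land\langle ww\rangle\lambda)$, for $\lambda\in\{\kappa,\neg\kappa\}$.

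The axioms (A3) are Sahlqvist implications, and the others are variable-free. All are valid on a dead end, so $L_w$ is consistent. We show that $L_w$ is ∘-expressive iff $w=1$ in $G$.

Suppose $w=1$. On any $L_w$-frame, (A2) and (A3) make the generators act as functions on the $\mu$-worlds, in accordance with the defining relations. So $w$ acts as the identity, and (A4) shows that there are no $\mu$-worlds. By (A1), every world is a dead end. By Sahlqvist completeness, $L_w$ contains **Ver**.

Suppose $w\neq1$. Each orbit of the map $g\mapsto gw$ is a two-way infinite line or a cycle of length at least two. Colour each orbit alternately with two colours, with one repetition on an odd cycle. Let $H$ be one colour class. Then $g,gw,gw^2$ are never all inside or all outside $H$.

Build a frame from $G$ in three steps. Add one dead end, seen by all elements of $G$. For each $g$ and $i$, add a directed path from $g$ to $gg_i$ with $i$ new inner worlds. Finally, add a loop at each element of $H$.

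In this frame the $\mu$-worlds are the elements of $G$. Among them $\kappa$ defines $H$, and $\langle g_i\rangle$ leads from $g$ exactly to $gg_i$. Every inner world satisfies $\langle i\rangle\top$ for some $i<r$. So the frame validates $L_w$. It validates neither $\Box\bot$ nor $\Diamond\top$, and hence $L_w$ is not ∘-expressive by Proposition 3. ∎

## B Preliminaries

**Theorem 22 (Canonical models; [3, Chapters 4 and 5]).** The formulas true throughout the canonical model of a logic $L$ are exactly the members of $L$. This model is saturated: if every finite subset of $\Gamma$ is satisfied at some successor of $s$, then so is $\Gamma$. The canonical frame satisfies the first-order correspondent of every Sahlqvist formula in $L$. In particular, a logic axiomatized by Sahlqvist formulas is complete for its frames.

**Theorem 23 (Novikov–Boone; [13, Chapter 12]).** There is a finitely presented group for which it is undecidable whether a given word represents the identity.

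**Theorem 24 ([18, Theorem 7]; see also [17, Theorem 4.2 and Example 3.4]).** Let $L$ be a finitely axiomatizable consistent normal logic which is not a union-splitting of the lattice of normal logics. Then it is undecidable, given $\varphi$, whether $\mathbf K\oplus\varphi=L$. Every union-splitting is contained in **KD**, so this applies to $L=\mathbf{KT}$.
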